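# Sharp Bounds on the Number of Orderings of Distinct Measurements with Low Hankel Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shuffling a time series is expected to destroy the low rank of its Hankel matrix. This paper determines how often that can fail for $n$ distinct noiseless measurements, a fixed rank $r$, and a Hankel matrix with more than $r$ block rows and columns. At most $r!(n/r)^{r+1}+O(n^r)$ orderings have rank at most $r$, and the leading constant is attained for infinitely many $n$. The number is $O(n^r)$ unless the measurements form $r$ regular polygons centered at the origin, each with $n/r$ vertices. For a sum of exponentials that never repeats a value, the number is bounded independently of $n$. If the modes are also damped and no quotient of two of them is a root of unity, then in a long enough window the true order and its reversal are the only orderings of minimal rank.**

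***Index Terms*—Hankel matrix, low dimensionality, permutation, unlabeled sensing, linear recurrence, unit equation**

## I. Introduction

Measurements produced by a few dynamical modes form a Hankel matrix of low rank. Hao, Wang, Chow, Farantatos, and Patel [1] use this property to separate power system events from consecutive bad data. Their test permutes the measurements at random and checks whether the Hankel matrix loses its low rank. They support the test with recorded data and a six-sample example. This raises a question: *which orderings of the same measurements still have low Hankel rank, and how many can there be?* The answer also decides whether measurements that have lost their time stamps can be put back in order.

Recovery from permuted data is studied under the name of unlabeled sensing. Reference [2] proves uniqueness for signals in a known generic subspace, and reference [3] treats known subspaces with a Toeplitz basis. Reference [4] recovers sparse signals whose samples are exchanged between channels but keep their time order. The closest result is in [5], which shows that the rank of a generic low-rank matrix increases under every permutation of its entries other than row permutations, column permutations, and transposition. That result concerns generic matrices without Hankel structure.

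Related questions arise in number theory. Reference [6] studies finite multiplicative groups that can be listed by a linear recurrence. References [7], [8] describe when two fixed recurrence sequences have infinitely many common values. Reference [9] bounds the number of solutions of polynomial-exponential equations in terms that involve the degree of a number field. References [10]–[12] give bounds free of that degree for purely exponential equations and for equations in one variable.

In the present problem, the modes of a competing ordering are unknown, may be repeated, and may vary with the window length $n$. An elementary argument shows that $n$ distinct measurements have $O(n^{2r})$ orderings of Hankel rank at most $r$, and we know of no better bound in the literature. This paper makes two contributions for fixed $r$ and noiseless data. 1) It replaces the exponent $2r$ by the sharp exponent $r+1$, finds the leading constant, and identifies the extremal datasets. 2) It gives explicit conditions on a damped trajectory under which, in a long window, minimal Hankel rank determines the time order up to reversal.

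Section II formulates the problem. Section III states the results, and Section IV shows by examples that they are sharp. Section V concludes the paper. The proofs are in the Appendix.

Notation: Vectors and matrices are bold. We write $[n]=\{1,\dots,n\}$, and $\varphi$ is Euler's totient function. A *coset* is a translate of a subgroup of $\mathbb Z^2$, possibly a single point. The constants in $O(\cdot)$, and the meaning of "$n$ large," depend only on $r$.

## II. Hankel structure of reordered measurements

### A. Problem formulation

Let $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_n]\in\mathbb C^{m\times n}$ hold the measurements of $m$ channels. As in [1], $\mathcal H_\kappa(\mathbf Y)\in\mathbb C^{\kappa m\times(n-\kappa+1)}$ is the matrix whose $(i,j)$ block is $\mathbf y_{i+j-1}$. We assume throughout that

$$\mathbf y_1,\dots,\mathbf y_n\text{ are distinct},\qquad 1\le r<\kappa\le n-r. \tag{1}$$

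For a permutation $\pi$ of $[n]$, let $\mathbf Y_\pi=[\mathbf y_{\pi(1)},\dots,\mathbf y_{\pi(n)}]$, and define

$$N_r(\mathbf Y)=\big|\{\pi:\operatorname{rank}\mathcal H_\kappa(\mathbf Y_\pi)\le r\}\big|.$$

A uniformly random shuffle has rank at most $r$ with probability $N_r(\mathbf Y)/n!$.

### B. Low Hankel rank and exponential polynomials

An *exponential polynomial* is a function

$$u(t)=\sum_\lambda P_\lambda(t)\lambda^t,\qquad t\in\mathbb Z,$$

with finitely many distinct nonzero *modes* $\lambda$ and nonzero polynomials $P_\lambda$. This representation is unique. The *minimal polynomial* of $u$ is $\prod_\lambda(z-\lambda)^{1+\deg P_\lambda}$. Its degree is the *order* of $u$, which also equals the dimension of the span of the shifts of $u$. The function $u$ is determined by its minimal polynomial and any $\operatorname{ord}u$ consecutive values.

**Lemma 1.** *Let $m=1$ and $\operatorname{rank}\mathcal H_\kappa(\mathbf Y_\pi)=\rho\le r$. There are integers $\ell_1,\ell_2\ge0$ and an exponential polynomial $v$ such that*

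$$\ell_1+\ell_2+\operatorname{ord}v\le\rho,\qquad y_{\pi(t)}=v(t)\ \text{ for }\ell_1<t\le n-\ell_2. \tag{2}$$

This is classical. By [13, Corollary to Proposition 1], applied after transposing if necessary, there is a nonzero $(\theta_0,\dots,\theta_\rho)$ with $\sum_i\theta_iy_{\pi(t+i)}=0$ for all $t\in[n-\rho]$. Take $\ell_1$ and $\ell_2$ to be its numbers of leading and trailing zeros.

Given $v,\ell_1,\ell_2$, there are at most $r!$ choices of $\pi$. Since $2r$ consecutive values determine $v$, we obtain the elementary bound $O(n^{2r})$.

### C. Measurements with many low-rank orderings

**Definition 1.** *$\mathbf Y$ is $r$-regular if $n=rM$ for an integer $M$ and its set of columns is invariant under multiplication by the $M$th roots of unity.*

The columns of an $r$-regular $\mathbf Y$ form $r$ regular $M$-gons centered at the origin. Choose a primitive $M$th root of unity $\zeta$. Fill the first $r$ positions with one vertex from each polygon, and continue by

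$$\mathbf y_{\pi(t+r)}=\zeta\,\mathbf y_{\pi(t)}. \tag{3}$$

Every column of $\mathcal H_\kappa(\mathbf Y_\pi)$ is then a multiple of one of the first $r$ columns. This gives exactly $r!\,\varphi(M)M^r$ orderings of the form (3), all of rank at most $r$.

## III. Theoretical analysis of low-rank orderings

### A. Main idea of the analysis

Two low-rank orderings of the same data give two exponential polynomials that share almost all their values on $[n]$. This forces one of them to interleave boundedly many resamplings of the other.

**Proposition 1.** *For every $r$, there are integers $d>r$ and $C$ such that the following holds for large $n$. Let $u,v$ be exponential polynomials of order at most $r$. Suppose that $u(s)=v(t)$ has at least $n-2r$ solutions $(s,t)\in[n]^2$, no two of which share a coordinate. Then for each $j\in[d]$ there are integers $s_j,\gamma_j$ with $|s_j|,|\gamma_j|\le Cn$ and*

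$$v(j+dk)=u(s_j+\gamma_jk)\quad\text{for all }k\in\mathbb Z. \tag{4}$$

We call the sequence in (4) the $j$th *section* of $v$. The proof rests on the theorem of Evertse, Schlickewei, and Schmidt [10]. Repeated modes need a further argument, for which we adapt Schmidt's method of Galois conjugates [11] to two variables.

### B. The number of low-rank orderings

**Theorem 1.** *Under (1),*

$$N_r(\mathbf Y)=\begin{cases}r!\,\varphi(n/r)\,(n/r)^r+O(n^r)&\text{if }\mathbf Y\text{ is }r\text{-regular},\\ O(n^r)&\text{otherwise.}\end{cases}$$

*In particular, $N_r(\mathbf Y)\le r!(n/r)^{r+1}+O(n^r)$, with equality when $\mathbf Y$ is $r$-regular and $n/r$ is prime.*

Theorem 1 makes no assumption on how the data were generated, and its constants do not depend on $m$ or $\kappa$. Apart from $O(n^r)$ exceptions, every low-rank ordering of every dataset has the form (3).

### C. Identification of the time order

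We next consider the modal model of [1] with an equilibrium term,

$$\mathbf y_t=\mathbf c_0+\sum_{i=1}^q\lambda_i^t\,\mathbf c_i,\qquad t\in\mathbb Z. \tag{5}$$

Here $q\ge1$, the $\lambda_i\notin\{0,1\}$ are distinct, and $\mathbf c_1,\dots,\mathbf c_q\ne\mathbf 0$. Let $r_0=q+1$ if $\mathbf c_0\ne\mathbf 0$, and $r_0=q$ otherwise. For $r\ge r_0$ in (1), the true order and its reversal both have Hankel rank $r_0$.

**Theorem 2.** *Assume (1) and (5), with $r\ge r_0$ and $n$ large. Assume that the vectors $\mathbf y_t$, $t\in\mathbb Z$, are all distinct.*

1) *$N_r(\mathbf Y)=O(1)$.*

2) *Suppose that all $|\lambda_i|<1$ and that no $\lambda_i/\lambda_j$ with $i\neq j$ is a root of unity. Then the identity and the reversal are the only $\pi$ with $\operatorname{rank}\mathcal H_\kappa(\mathbf Y_\pi)\le r_0$.*

3) *Suppose that all $|\lambda_i|<1$ and that $\lambda_i^a\ne\lambda_j^b$ for all $i\ne j$ and all nonzero integers $a,b$. Let $\rho=\operatorname{rank}\mathcal H_\kappa(\mathbf Y_\pi)$. If $\rho\le r$ and $\rho<r_0+q$, then $\pi(t)=\epsilon t+\beta$ for a fixed sign $\epsilon$ and integer $\beta$, except on at most $\rho-r_0$ positions at the two ends of the window.*

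Part 3 describes a gap. Under its conditions and with $r=r_0+q$, a shuffle that does more than reverse time or relocate a few end samples at least doubles the transient part $q$ of the rank.

The vectors $\mathbf y_t$ are distinct, for instance, if $|\lambda_1|<1$ and $\mathbf c_1$ lies outside the span of $\mathbf c_2,\dots,\mathbf c_q$. The required window length does not depend on the damping, the amplitudes, or the separation of the modes.

## IV. Examples

### A. Sharpness of the bounds

Delete one vertex from $r$ regular $M$-gons, so that $n=rM-1$. The orderings (3) that end at the deleted vertex give $(r-1)!\,\varphi(M)M^{r-1}$ orderings of rank at most $r$. For prime $M$ this has order $n^r$, so the second case of Theorem 1 cannot be improved.

For $n=2M$, apply the perfect shuffle $\pi(2k-1)=k$, $\pi(2k)=M+k$ to (5). The result is a constant plus exponentials with modes $\pm\sqrt{\lambda_i}$, so its rank is at most $r_0+q$. Hence the threshold in Theorem 2, part 3, cannot be raised.

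### B. Necessity of the assumptions in Theorem 2, part 2

*Damping.* Let $n=2M$ and $y_t=\sin(t-M-\frac14)$. The ordering $M,M+1,M-1,M+2,\dots$ gives $y_{\pi(t)}=(-1)^t\sin\frac{2t-1}4$, which again has rank two.

*Quotients of modes.* Let $n$ be even and $y_t=(3+(-1)^t)5^{-t}$. Exchanging positions $2k-1$ and $2k$ for every $k$ preserves the relation $y_{t+2}=y_t/25$, so the rank stays at most two.

*Distinct values beyond the window.* Let $y_t=(1-3^{-n})2^{-t}-(1-2^{-n})3^{-t}$. This sequence is strictly decreasing on $[n]$, but $y_0=y_n$. Moving the last sample to the front leaves the rank equal to two.

## V. Conclusion and Discussions

For fixed $r$, this paper determines the largest number of orderings of $n$ distinct measurements with Hankel rank at most $r$, up to an error $O(n^r)$. Only regular polygons exceed the order $n^r$. Under the conditions of Theorem 2, part 2, minimal rank identifies the time order up to reversal.

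The results concern exact rank, and the constants obtained from the Diophantine estimates are very large. They give no guarantee for the short, noisy windows used in [1]. A version for approximate rank remains open.

## Appendix

### A. Proof of Theorem 1

We need the following result.

**Lemma 2** ([10], Theorem 1.1)**.** *Let $\Gamma\subset(\mathbb C\setminus\{0\})^k$ be a multiplicative group of finite rank, and let $a_1,\dots,a_k\ne0$. The number of solutions of $a_1x_1+\dots+a_kx_k=1$ in $\Gamma$ with no vanishing subsum is bounded in terms of $k$ and the rank of $\Gamma$.*

A vanishing sum of nonzero terms splits into minimal vanishing subsums, each with at least two terms. Suppose there are $O(1)$ terms, each a fixed multiple of an element of a group of rank $O(1)$. Dividing a subsum by one of its terms, Lemma 2 shows that *the ratios of terms within a minimal vanishing subsum take $O(1)$ values*. We always use the lemma in this form.

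*Proof of Theorem 1.* Section II-C gives the lower bound. For the upper bound we may assume that $n$ is large and $N_r(\mathbf Y)\ge1$.

We may also assume $m=1$. Choose $\mathbf g\in\mathbb C^m$ so that $\mathbf y\mapsto\mathbf g^T\mathbf y$ is injective on the set of all products of a column with an $n$th root of unity. This map does not increase any Hankel rank, and $\mathbf g^T\mathbf Y$ is $r$-regular exactly when $\mathbf Y$ is.

Let $S=\{y_1,\dots,y_n\}$. Fix one ordering of rank at most $r$, and let $u=\sum_\lambda P_\lambda(s)\lambda^s$ be its exponential polynomial from Lemma 1. Let $v$ belong to any ordering of rank at most $r$. Pairing the positions that hold the same measurement shows that Proposition 1 applies to $u,v$. It suffices to show that all but $O(n^r)$ of these functions $v$ come from (3).

By (4), each section of $v$ lies in a fixed family of $O(n^2)$ sequences. No section is zero, because the measurements are distinct. Write

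$$v=\sum_\nu v_\nu, \tag{6}$$

where $v_\nu\ne0$ collects the terms whose modes $\mu$ satisfy $\mu^d=\nu$. Put $w_\nu=\operatorname{ord}v_\nu$. Comparing modes in (4) gives

$$v_\nu(j+dk)=\sum_{\lambda:\ \lambda^{\gamma_j}=\nu}P_\lambda(s_j+\gamma_jk)\,\lambda^{s_j+\gamma_jk}.$$

Hence every $\nu$ lies in a fixed set of size $O(n)$. Taking $k=0$ shows that $v_\nu(1),\dots,v_\nu(d)$ also lie in a fixed set of size $O(n)$.

Given $\nu$, the minimal polynomial of $v_\nu$ has $O(1)$ possibilities. Let $W_\nu$ be the solution space of the corresponding recurrence. The values at $1,\dots,w_\nu$ are coordinates on $W_\nu$, and $w_\nu<d$. Therefore

$$\text{an affine subspace of }W_\nu\text{ of dimension }e\text{ contains }O(n^e)\text{ candidates for }v_\nu. \tag{7}$$

*Step 1: Reduction to sections of order one.* Fix $j$ and a sequence $f$. We count the functions $v$ of order $w$ whose $j$th section is $f$.

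Let $\nu$ be a mode of $f$, with corresponding term $f_\nu$. The image of $W_\nu$ under the map that takes the $j$th section is shift-invariant and contains $f_\nu$. Its dimension is thus at least $\operatorname{ord}f_\nu$. By (7), there are $O(n^{w_\nu-\operatorname{ord}f_\nu})$ choices of $v_\nu$.

Any other $\nu$ in (6) has $O(n)$ choices. The condition $v_\nu(j)=0$ then leaves $O(n^{w_\nu-1})$ choices of $v_\nu$.

Multiplying gives $O(n^{w-\operatorname{ord}f})$ functions $v$. There are $O(n^2)$ choices of $(j,f)$. So, apart from $O(n^r)$ functions, $v$ has order exactly $r$ and all its sections have order one. In particular, $\ell_1=\ell_2=0$ in (2).

*Step 2: Reduction to a common mode.* Suppose section $j$ has mode $\nu$ and section $j+1$ has a different mode. Then $v_\nu(j)\ne0$ and $v_\nu(j+1)=0$, so $w_\nu\ge2$. Section $j$ now prescribes two consecutive values of $v_\nu$. This saves a factor $n$ in the count of Step 1, leaving $O(n^r)$ functions.

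Every remaining $v$ has no zeros and satisfies $v(t+d)=\nu v(t)$. Its minimal polynomial divides $z^d-\nu$, and therefore has $O(n)$ possibilities. If any such $v$ exists, then $S$ lies in a multiplicative group of rank at most $d+1$.

*Step 3: Reduction to two-term recurrences.* Fix a minimal polynomial with $k\ge3$ nonzero coefficients. Then $(v(1),\dots,v(r+1))\in S^{r+1}$ satisfies a fixed linear equation with $k$ terms.

This equation splits into at most $\lfloor k/2\rfloor$ minimal vanishing subsums. By Lemma 2, each has $O(n)$ solutions in $S$. The number of tuples is thus $O(n^{\lfloor k/2\rfloor+r+1-k})=O(n^{r-1})$. Summing over the minimal polynomials gives $O(n^r)$.

*Step 4: Closing the progressions.* We are left with $v(t+r)=\zeta v(t)$, for $O(n)$ values of $\zeta$. Fix $\zeta$. Then $v$ is determined by $v(1),\dots,v(r)\in S$, and $S$ is the disjoint union of the progressions

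$$\{v(j)\zeta^k:0\le k<L_j\},\qquad j\in[r],$$

where $L_j$ counts the $t\in[n]$ congruent to $j$ modulo $r$. Put $x_j=v(j)\zeta^{L_j}$.

The set $\zeta S\setminus S$ depends only on $\zeta$. It has at most $r$ elements, since it is contained in $\{x_1,\dots,x_r\}$. If some $x_j\notin S$, then $v(j)$ has $O(1)$ choices, and $v$ has $O(n^{r-1})$.

If $x_j\in S$, then $x_j=v(j')$ for some $j'\in[r]$, since otherwise $x_j/\zeta$ would occur twice in the ordering. If $j'\ne j$, then $v(j)$ determines $v(j')$, and again $v$ has $O(n^{r-1})$ choices.

Summing over $\zeta$, these cases contribute $O(n^r)$. In the remaining case $\zeta^{L_j}=1$ for all $j$. By distinctness, every $L_j$ equals the order $M$ of $\zeta$. Thus $n=rM$, $\zeta S=S$, and the ordering has the form (3). □

### B. Proof of Theorem 2

Choose $\mathbf g$ so that $\mathbf g^T$ annihilates none of the countably many nonzero vectors $\mathbf c_i$ and $\mathbf y_t-\mathbf y_{t'}$. This preserves the hypotheses and $r_0$, and it does not increase ranks. So we may assume $m=1$. Let $u(s)=y_s$, which is injective on $\mathbb Z$.

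Let $\pi$ have rank $\rho\le r$, and take $v,\ell_1,\ell_2$ from Lemma 1. With the integers of Proposition 1, define $\tilde\pi(j+dk)=s_j+\gamma_jk$. Then $v=u\circ\tilde\pi$ on $\mathbb Z$, and injectivity gives

$$\pi(t)=\tilde\pi(t)\quad\text{for }\ell_1<t\le n-\ell_2. \tag{8}$$

Since $\pi$ permutes $[n]$, we have $\gamma_j\ne0$ and $\gamma_j=O(1)$.

*Part 1.* By (8), $\pi$ partitions $[n]$ into $d$ arithmetic progressions and $\ell_1+\ell_2$ single points. Fix $\ell_1,\ell_2$, the steps $\gamma_j$, and the order in which the minima of these pieces occur. There are $O(1)$ such choices. Each piece is then known up to translation, and it must start at the least element of $[n]$ not covered by the earlier pieces. This determines $\pi$.

*Parts 2 and 3.* Under either hypothesis, the $j$th section of $v$ is

$$c_0+\sum_{i=1}^qc_i\lambda_i^{s_j}(\lambda_i^{\gamma_j})^k,$$

where the $q$ numbers $\lambda_i^{\gamma_j}$ are distinct and different from $1$. In (6), the part with $\nu=1$ is therefore the constant $c_0$, and there are at least $q$ other parts.

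Suppose one of these other parts has order one, say $v_\nu(t)=c\mu^t$. It never vanishes, so for each $j$ there is an index $i(j)$ with

$$\nu=\lambda_{i(j)}^{\gamma_j},\qquad c\mu^t=c_{i(j)}\lambda_{i(j)}^{\tilde\pi(t)}\quad\text{for }t\equiv j\!\!\pmod d. \tag{9}$$

If $i(j)$ does not depend on $j$, then taking logarithms of absolute values shows that $\tilde\pi$ is affine. We check that this happens in both parts.

In part 3, the parts with $\nu\ne1$ have total order less than $2q$, so one has order one. The first equation in (9) and the hypothesis on the modes make $i(j)$ constant.

In part 2, $\rho\le r_0$ forces exactly $q$ parts with $\nu\neq1$, all of order one. The set $\{\lambda_1^{\gamma_j},\dots,\lambda_q^{\gamma_j}\}$ is then the same for all $j$. Its product has absolute value $|\lambda_1\cdots\lambda_q|^{\gamma_j}$, so all $\gamma_j$ are equal. Hence $i(j)$ is constant.

Thus $\tilde\pi(t)=\epsilon t+\beta$ with integer coefficients, and (8) forces $\epsilon=\pm1$. Then $\operatorname{ord}v=r_0$, and (2) gives $\ell_1+\ell_2\le\rho-r_0$. This proves part 3. In part 2 it gives $\ell_1=\ell_2=0$, so $\pi$ is the identity or the reversal. □

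### C. Proof of Proposition 1

The proof uses the following lemma, which is proved in Appendix D.

**Lemma 3.** *Let $u,v$ be exponential polynomials of order at most $r$. Let $T\subset[n]^2$ be a set of solutions of $u(s)=v(t)$, no two of which share a coordinate. Then all but $O(n^{2/3})$ points of $T$ lie in $O(1)$ cosets consisting entirely of solutions.*

*Proof of Proposition 1.* Let $T$ be the given set of solutions, and let $N=O(1)$ bound the number of cosets in Lemma 3. Let the $i$th coset contain $n_i\geq1$ points of $T$. Shrink it so that its subgroup $\Lambda_i$ is generated by the differences of these points.

Put $B_0=1$ and $B_{l+1}=4N(2B_l)!$. For some $l\le N$, the interval $(B_l,B_{l+1}]$ contains none of the numbers $n/n_i$. Set $d'=(2B_l)!$, and call a coset *heavy* if $n_i\ge n/B_l$.

The other cosets contain at most $n/(4d')$ points of $T$ in total. Each residue class modulo $d'$ contains at least $n/d'-1-2r$ of the $t$-coordinates of $T$. For large $n$, each class $j\in[d']$ therefore contains the $t$-coordinate of a point of $T$ in a heavy coset.

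For that coset, the projection of $\Lambda_i$ to the $t$-axis is $b\mathbb Z$ with $1\le b\le n/(n_i-1)\le2B_l$. Hence $b$ divides $d'$. So the coset contains a point $(s_j,j)$, and $\Lambda_i$ contains a vector $(\gamma_j,d')$. This gives (4) with $d'$ in place of $d$. It remains to bound $s_j$ and $\gamma_j$.

If $\Lambda_i$ has rank one, both coordinates of its generator are at most $2B_l$ in absolute value. Then $\gamma_j=O(1)$ and $s_j=O(n)$.

If $\Lambda_i$ has rank two, let $I$ be its index in $\mathbb Z^2$. The convex hull of the $n_i$ points can be divided into at least $n_i-2$ triangles with vertices among them, each of area at least $I/2$. Thus $I\le2n^2/(n_i-2)=O(n)$. Since $(I,0)\in\Lambda_i$, we can reduce $s_j$ and $\gamma_j$ modulo $I$.

Finally, take $d>r$ to be a common multiple of the $N+1$ possible values of $d'$, and split the sections accordingly. □

### D. Proof of Lemma 3

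We use three further published results. The absolute logarithmic Weil height is denoted by $h$.

**Lemma 4** ([12])**.** *The zero set in $\mathbb Z$ of an exponential polynomial is a finite union of single points and two-sided arithmetic progressions, whose number is bounded in terms of the order.*

**Lemma 5** ([10], Theorem 2.1)**.** *Let $k\ge2$, and let $\Gamma\subset(\overline{\mathbb Q}\setminus\{0\})^k$ be a multiplicative group of finite rank. Consider the vectors $(R_1z_1,\dots,R_kz_k)$ with coordinate sum $1$, where $\mathbf z\in\Gamma$, $\mathbf R\in(\overline{\mathbb Q}\setminus\{0\})^k$, and*

$$h(\mathbf R)\le k^{-1}e^{-(4k)^{3k}}\big(1+h(\mathbf z)\big).$$

*They lie in finitely many proper linear subspaces, whose number is bounded in terms of $k$ and the rank of $\Gamma$.*

**Lemma 6** ([14])**.** *An absolutely irreducible plane curve of degree $e\ge2$ contains $O_{e,\varepsilon}(n^{1/e+\varepsilon})$ points of $[n]^2$, for every $\varepsilon>0$.*

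A *character* is a function $\chi(s,t)=\lambda^s\mu^t$ with $\lambda\mu\neq0$. Consider

$$F(x)=\sum_{i=1}^pP_i(x)\chi_i(x),\qquad x\in\mathbb Z^2,$$

with $p\le2r$ distinct characters and nonzero polynomials of degree at most $r$, all defined over $\overline{\mathbb Q}$. Assume $n\ge3$. Put $L=1$ if all the $\chi_i$ have finite order, and $L=\log^2n$ otherwise.

**Lemma 7.** *If $p\ge1$, the zeros of $F$ in $[n]^2$ are covered by $O(1)$ curves of degree at most $r$ and $O(L)$ sets of the form $\{x:\chi_i(x)=c\chi_j(x)\}$ with $i\ne j$.*

*Proof.* The division by height and the determinant of conjugates below follow the method of [11].

Write $F=\sum_{b=1}^DR_bz_b$ with as few terms as possible, where each $R_b$ is a monomial and each $z_b$ is a nonzero constant multiple of some $\chi_i$. We use induction on $D$. The case $p=1$ is clear, so let $p\ge2$.

*Large zeros.* The vectors $\mathbf z(x)=(z_b(x)/z_D(x))_{b<D}$ lie in a group of rank at most three. The vectors $(-R_b(x)/R_D(x))_{b<D}$ have height at most $r\log n$. Call a zero $x$ *large* if $h(\mathbf z(x))>C_1\log n$, where $C_1=O(1)$ is sufficiently large.

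If $D=2$, there are no large zeros. If $D\ge3$, Lemma 5 shows that each large zero satisfies one of $O(1)$ nontrivial equations $\sum_{b<D}a_bR_b(x)z_b(x)=0$. The induction hypothesis covers these zeros.

*Small zeros.* Let $X$ be the set of the other zeros, excluding those on the curve $P_1=0$. For each $i$, choose a basis $c_{i,1},\dots,c_{i,k_i}$ of the rational span of the coefficients of $P_i$. Put $k=\sum_ik_i=O(1)$. For $x\in X$, the $k$ numbers $c_{i,l}\chi_i(x)$ are linearly dependent over $\mathbb Q$.

Let $K$ be a Galois number field containing all the data, with Galois group $G$. For any $\sigma_1,\dots,\sigma_k\in G$, the $k\times k$ matrix with entries $\sigma_a(c_{i,l}\chi_i(x))$ is singular. Laplace expansion along its $p$ column blocks gives

$$\sum_\iota\Delta_\iota\Psi_\iota(x)=0. \tag{10}$$

Here $\iota$ runs over the maps $[k]\to[p]$ with $|\iota^{-1}(i)|=k_i$ for all $i$, and

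$$\Psi_\iota(x)=\prod_{a=1}^k\sigma_a\big(\chi_{\iota(a)}(x)\big),\qquad \Delta_\iota=\pm\prod_{i=1}^p\det\big(\sigma_ac_{i,l}\big)_{a\in\iota^{-1}(i),\ l\in[k_i]}.$$

Fix one map $\iota_0$, and draw the $\sigma_a$ independently and uniformly. We claim that $\Delta_{\iota_0}\ne0$ with probability at least $k^{-k}$.

The conjugates of $(c_{i,1},\dots,c_{i,k_i})$ span $K^{k_i}$, because its entries are independent over $\mathbb Q$. Choose a basis among these conjugates. Applying a uniform element of $G$ gives another basis, each member of which is a uniform conjugate. A uniform conjugate therefore avoids any given proper subspace with probability at least $1/k_i$. Choosing the rows one at a time proves the claim.

When $\Delta_{\iota_0}\ne0$, the term $\iota_0$ lies in a minimal vanishing subsum of (10). By Lemma 2, each $x\in X$ has some $\iota\ne\iota_0$ for which the pair $(\iota,\Psi_\iota(x)/\Psi_{\iota_0}(x))$ lies in a set of size at most $N_1=O(1)$. This set depends on the $\sigma_a$ but not on $x$. Hence any $N_1+1$ points of $X$ include two points $x\ne x'$ with

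$$\Psi_\iota(x-x')=\Psi_{\iota_0}(x-x')\quad\text{for some }\iota\ne\iota_0. \tag{11}$$

For any given $N_1+1$ points, one fixed triple $(x,x',\iota)$ therefore satisfies (11) with probability at least $1/\delta$, where $\delta=O(1)$. Choose $a$ with $\iota(a)\ne\iota_0(a)$. Fix the other automorphisms so that the conditional probability is still at least $1/\delta$. Then a uniform conjugate of $(\chi_{\iota(a)}/\chi_{\iota_0(a)})(x-x')$ takes one particular value with probability at least $1/\delta$. So this number has degree at most $\delta$.

Call $x,x'\in X$ *adjacent* if $(\chi_i/\chi_j)(x-x')$ has degree at most $\delta$ for some $i\ne j$. Every point is adjacent to itself. We have shown that a maximal set of pairwise nonadjacent points has at most $N_1$ elements, and every point of $X$ is adjacent to one of them. Moreover, $(\chi_i/\chi_j)(x-x')$ has height at most $4C_1\log n$, since neither point is large.

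It remains to show that $\psi=\chi_i/\chi_j$ takes $O(L)$ values of degree at most $\delta$ and height at most $4C_1\log n$. A quotient of two such values has degree at most $\delta^2$. By the theorems of Northcott and Kronecker, it is either one of $O(1)$ roots of unity or has height at least some $\eta=\eta(r)>0$.

The function $h\circ\psi$ extends to a seminorm on $\mathbb R^2$, which is zero if $\psi$ has finite order. Its ball of radius $4C_1\log n$ is covered by $O(L)$ sets of diameter less than $\eta$. Each of these sets accounts for $O(1)$ of the values. □

**Lemma 8.** *All but $O(L^pn^{3/5})$ zeros of $F$ in $[n]^2$ lie in $O(L^p)$ cosets on which $F$ vanishes identically.*

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Apply Lemma 7.

Each nonempty set $\{\chi_i=c\chi_j\}$ is a coset, on which $F$ agrees with a function having fewer characters. Apply the induction hypothesis to that function, and intersect the resulting cosets with this one.

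By Lemma 6, the nonlinear components of the curves contain $O(n^{3/5})$ points. On the integer points of a line, $F$ is an exponential polynomial in one variable of order $O(1)$. Lemma 4 splits its zeros there into $O(1)$ cosets. □

*Proof of Lemma 3.* We first reduce to algebraic data. For each subset of $T$, consider the smallest coset containing it. If that coset contains a nonsolution, select one. By [10, Lemma 3.1], we can specialize the coefficients and modes to $\overline{\mathbb Q}$ so that the modes and the finitely many selected values $u(s)-v(t)$ remain nonzero.

The points of $T$ remain solutions. Given cosets for the specialized equation, shrink each to the smallest coset containing its points of $T$. By our selection, the shrunken cosets consist of solutions of the original equation.

Now let $u(s)=\sum_\lambda P_\lambda(s)\lambda^s$ and $v(t)=\sum_\mu Q_\mu(t)\mu^t$ have algebraic data. Apply Lemma 8 to $u(s)-v(t)$. Discard the uncovered points of $T$ and those that are the only point of $T$ in their coset. This removes $O(n^{2/3})$ points. For each remaining $(s,t)$, the difference from another point of $T$ in its coset gives nonzero integers $a,b$ with

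$$u(s+ak)=v(t+bk)\quad\text{for all }k\in\mathbb Z. \tag{12}$$

*Case 1: The sequence (12) has a mode $\nu$ that is not a root of unity.* Let $A$ be the set of modes of $u$ with $\lambda^a=\nu$, and $B$ the set of modes of $v$ with $\mu^b=\nu$. Let $e$ be the degree of the polynomial multiplying $\nu^k$ in (12). Comparing its leading coefficient on both sides gives

$$(a/b)^e\sum_{\lambda\in A}P_{\lambda,e}\,\lambda^s=\sum_{\mu\in B}Q_{\mu,e}\,\mu^t\ne0, \tag{13}$$

where $P_{\lambda,e}$ and $Q_{\mu,e}$ are the coefficients of degree $e$ in $P_\lambda$ and $Q_\mu$.

Any $\lambda\in A$ and $\mu\in B$ determine $a/b$, because $\lambda^a=\mu^b$ and $\lambda$ is not a root of unity. Thus (13) is one of $O(1)$ fixed equations. Its two sides are nonzero, so some minimal vanishing subsum contains terms from both.

By Lemma 2, $\lambda^s\mu^{-t}$ then takes one of $O(1)$ values for some $\lambda\in A$ and $\mu\in B$. Each value confines $(s,t)$ to a line, since $\lambda$ is not a root of unity. Lemma 4 splits the solutions on these $O(1)$ lines into $O(1)$ cosets.

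*Case 2: Every mode of (12) is a root of unity.* Write $u=u'+u''$ and $v=v'+v''$, where $u'$ and $v'$ collect the terms whose modes are roots of unity. Since $a,b\neq0$, comparing modes in (12) gives

$$u'(s)=v'(t),\qquad u''(s)=0,\qquad v''(t)=0.$$

By Lemma 8 with $L=1$, all but $O(n^{3/5})$ solutions of the first equation in $[n]^2$ lie in $O(1)$ cosets of its solutions. By Lemma 4, the last two equations define a union of $O(1)$ cosets. The pairwise intersections of these two families consist of solutions of $u(s)=v(t)$. They cover all but $O(n^{3/5})$ of the points in this case, which completes the proof. □
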